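\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathscr F}
\newcommand{\pb}{\mathscr P}
\newcommand{\cS}{\mathcal S}
\newcommand{\Y}{\mathcal Y}
\newcommand{\G}{\mathcal G}
\newcommand{\La}{\Lambda}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ran}{range}

\begin{document}

\title{Optimal feedback controls with regime-switching: two counterexamples
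and a short proof of weak existence under convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Shao (arXiv:1906.08425) asserts that a controlled
regime-switching diffusion with Lipschitz coefficients and lower semicontinuous
costs bounded from below has an optimal feedback control with a strong
solution. We show that this is false as stated. One example has no optimal
control at all. A second satisfies the Filippov--Roxin convexity condition but
has no optimal control with a strong solution. We then give a short proof of a
corrected theorem: under Shao's hypotheses and the convexity condition, an
optimal path-dependent feedback control exists in the weak formulation.
Moreover, convexity is not needed in the directions that a change of measure
can reach. In particular, the original statement is true when the drift and
the diffusion coefficient do not depend on the control.
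\end{abstract}

\section{Introduction}

This paper concerns the existence of optimal feedback controls for a system
$(X_t,\La_t)$ in which $(X_t)$ is a diffusion and $(\La_t)$ is a finite-state
process that selects its coefficients. One measure-valued control $\mu_t$ acts
on the diffusion, and another, $\nu_t$, acts on the transition rates. Shao
\cite[Theorem 2.3]{Shao} states that Lipschitz coefficients, bounded rates, a
compact control set and lower semicontinuous costs bounded from below
guarantee an optimal feedback control whose state equation has a strong
solution.

Our aim was a simpler proof of that theorem. \emph{No proof at full strength
is possible, because the theorem is false.} Theorem \ref{t-false} exhibits two
separate obstructions: minimizing controls may oscillate, and the optimal
feedback may have no strong solution. We therefore add a convexity hypothesis,
allow weak solutions, and prove the resulting statement (Theorem \ref{t-main}).
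The diffusion coefficient may still be degenerate and controlled, and the costs
are as general as in \cite{Shao}. Theorem \ref{t-partial} weakens the convexity
hypothesis. Corollary \ref{c-rates} recovers the original statement when the
control enters only the rates and the cost.

Both obstructions are classical. Our first example adapts the Bolza--Young
example from the calculus of variations, and the second is built on Tanaka's
equation. For other control problems that lead to equations without strong
solutions, see Wang and Zhang \cite[Example 5.5]{WZ} and Cox and Robinson
\cite{CR}.

One route to existence is dynamic programming. It needs no convexity when the
diffusion coefficient is invertible and uncontrolled; see Davis \cite{Dav} and
Fleming and Rishel \cite[Chapter VI]{FR}. A second route is compactness
combined with the convexity condition of Filippov and Roxin; see Kushner
\cite{Ku}, El Karoui, Nguyen and Jeanblanc-Picqu\'e \cite{ENJ}, and Haussmann
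and Lepeltier \cite{HL}. The last two papers are the closest to Theorem
\ref{t-main}. They take limits in a space of relaxed control paths and obtain
Markov controls by Krylov's selection. A third route uses occupation measures
of the current state and action, together with a theorem that reconstructs a
process from such a measure; see Bhatt and Borkar \cite{BB}, Kurtz and
Stockbridge \cite{KS}, and Dufour and Stockbridge \cite{DS}.

Theorem \ref{t-main} is thus a result of a known type, and what we offer is a
short proof. We keep the whole path of the state, but record the control only
at \emph{one independent uniform time}. The recorded control lies in a compact
set. After passing to the limit, a single conditioning on that time and on the
past of the state turns it into a predictable kernel, from which convexity
gives a feedback. The proof needs no topology on control paths, no almost sure
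representation, no Markov selection and no reconstruction theorem. It gives
path-dependent feedback, which is what \cite{Shao} asks for, and not the Markov
controls of the works above. The device is a path-space version of the
occupation measure. Conditioning a control on the history of the state is also
an old idea (see \cite{Bor05}), and conditioning on the product of time and
sample space is used by Brunick and Shreve \cite{BS}.

Theorem \ref{t-partial} is proved by taking an extreme optimal law. The link
between extreme laws and bounded martingale densities comes from the theory of
martingale problems; see Jacod and Yor \cite{JY}. Extreme points are used for
controlled diffusions by Borkar \cite{Bor91}, and for Markov decision processes
by, among others, Piunovskiy and Zhang \cite{PZ}. We do not know of an earlier
statement of Theorem \ref{t-partial}.

Section 2 contains the framework, the counterexamples and the proof of the
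corrected theorem. Section 3 weakens the convexity hypothesis. The Appendix
proves the standard passage from a martingale problem to stochastic equations.

\section{Existence of optimal controls}

\subsection{Framework and statement of the results}

Fix $T>0$, $\cS=\{1,\dots,N\}$ and $U\subset\R^k$. Give the set $\pb(U)$ of
probability measures on $U$ the Wasserstein distance $W_1$. Write
\[
z=(x,i)\in E:=\R^d\times\cS,\qquad \alpha=(\mu,\nu)\in A:=\pb(U)\times\pb(U).
\]
The data are a drift $b(x,i,\mu)\in\R^d$, a matrix
$\sigma(x,i,\mu)\in\R^{d\times d}$, transition rates $q_{ij}(x,\nu)$, and
real-valued costs $f(t,x,i,\mu,\nu)$ and $g(x)$. We also write $b(z,\alpha)$,
$q_{ij}(x,\alpha)$, and so on. The hypotheses of \cite{Shao} are the following.
\begin{itemize}
\item[(H1)] $b$ and $\sigma$ are Lipschitz in $(x,\mu)$.
\item[(H2)] $(q_{ij}(x,\nu))$ is a conservative rate matrix, and
$M:=\sup_{x,\nu,i}\sum_{j\ne i}q_{ij}(x,\nu)<\infty$.
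\item[(H3)] Each $q_{ij}$ is Lipschitz in $(x,\nu)$.
\item[(H4)] $U$ is compact.
\end{itemize}
Let $H=N(N-1)M$. Let $\Gamma_{ij}(x,\alpha)\subset[0,H]$, $i\ne j$, be
consecutive half-open intervals of lengths $q_{ij}(x,\alpha)$, and let
$\Gamma_{ii}=\emptyset$. Put
$\vartheta(z,\alpha,w)=\sum_j(j-i)\one_{\Gamma_{ij}(x,\alpha)}(w)$. The state
$Z=(X,\La)$ obeys
\begin{equation}\label{sde}
\begin{split}
\dd X_t&=b(Z_t,\alpha_t)\,\dd t+\sigma(Z_t,\alpha_t)\,\dd B_t,\\
\dd\La_t&=\int_{[0,H]}\vartheta(Z_{t-},\alpha_t,w)\,N_1(\dd t,\dd w),
\qquad Z_s=(x,i).
\end{split}
\end{equation}
Its paths lie in the Polish space
$\Y=\mathcal C([s,T];\R^d)\times\mathcal D([s,T];\cS)$, with the uniform and
Skorokhod topologies on the two factors.

\begin{defn}
A \emph{weak control} consists of a filtered probability space satisfying the
usual conditions, an $\F_t$-Brownian motion $B$, an independent $\F_t$-Poisson
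measure $N_1$ of intensity $\dd t\,\dd w$, a predictable $A$-valued process
$\alpha$, and an adapted solution $Z$ of \eqref{sde}. It is a \emph{feedback
control} if $\alpha_t=\alpha_t(Z)$ is given by a process on $\Y$ that is
predictable for the coordinate filtration. A feedback control is \emph{strong}
if $Z$ is adapted to the augmented filtration of $(B,N_1)$.
\end{defn}

The admissible class $\Pi_{s,x,i}$ of \cite{Shao} consists of the strong
feedback controls on a given space. (Controls there are measurable and adapted.
We use predictable versions, which changes them only on a
$\dd t\otimes\dd\mathbb P$-null set and gives the jump equation its meaning.)
Set
\[
J(\alpha)=\E\Big[\int_s^Tf(t,Z_t,\alpha_t)\,\dd t+g(X_T)\Big].
\]
Let $V(s,x,i)$ be the infimum of $J$ over $\Pi_{s,x,i}$. Let $V_w(s,x,i)$ be
its infimum over all weak controls, feedback or not, so that $V_w\le V$.

Theorem 2.3 of \cite{Shao} asserts that $V(s,x,i)$ is attained in
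$\Pi_{s,x,i}$ whenever (H1)--(H4) hold and $f,g$ are lower semicontinuous and
bounded from below. To state our additional hypothesis, put
\[
a=\sigma\sigma',\qquad \lambda^j(z,\alpha)=q_{ij}(x,\alpha)\one_{j\neq i},
\qquad c=(b,a,\lambda),
\]
\[
K(t,z)=\big\{(c(z,\alpha),r):\ \alpha\in A,\ r\in\R,\ r\ge f(t,z,\alpha)\big\}.
\]
\begin{itemize}
\item[(H5)] $K(t,z)$ is convex for every $(t,z)$.
\end{itemize}
This is the Filippov--Roxin condition. It holds, for example, if $b$, $a$ and
$q$ are affine in the controls and $f$ is jointly convex in $(\mu,\nu)$.

\begin{thm}\label{t-false}
Let $d=1$, $U=\{-1,1\}$, $m(\mu)=\int u\,\mu(\dd u)$ and $g=0$. Take any
constant rates, and start from $s=0$, $x=0$. In both cases below, (H1)--(H4)
hold, $f$ is continuous and nonnegative, and $V=V_w=0$.
\begin{itemize}
\item[(a)] If $b=m(\mu)$, $\sigma=0$ and $f=x^2+1-m(\mu)m(\nu)$, then every
weak control has positive cost.
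\item[(b)] If $b=0$, $\sigma=m(\mu)$ and $f=|x|-x\,m(\mu)+1-m(\mu)m(\nu)$, then
(H5) holds, but every strong feedback control has positive cost.
\end{itemize}
\end{thm}

Thus neither allowing weak solutions nor assuming (H5) repairs the statement on
its own. The two changes together do.

\begin{thm}\label{t-main}
Assume (H1)--(H5), and let $f,g$ be lower semicontinuous and bounded from
below. Then for every $(s,x,i)$ there is a weak feedback control $\alpha^*$
with $J(\alpha^*)=V_w(s,x,i)$.
\end{thm}

In particular, $\alpha^*$ costs no more than any control in $\Pi_{s,x,i}$. We
do not claim that $V_w=V$ in general.

\subsection{Proof of Theorem \ref{t-false}}

Since $|m(\mu)-m(\tilde\mu)|=W_1(\mu,\tilde\mu)$ and $|m|\le1$, (H1)--(H4) hold
and $f\geq0$. Put $t_k=kT/n$.

(a) The deterministic control $\mu_t=\nu_t=\delta_{(-1)^k}$ on $(t_k,t_{k+1}]$
is admissible. It keeps $|X_t|\le T/n$, so its cost is at most $T^3/n^2$. Hence
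$V=V_w=0$. A control of zero cost would have, almost surely, $X\equiv0$ and
$|m(\mu_t)|=1$ for almost every $t$. This contradicts
$X_t=\int_0^tm(\mu_r)\,\dd r$.

(b) Here $b$ and $\lambda$ do not depend on the control, and $K(t,z)$ is
described by $0\le a\le1$ and $r\ge(1+|x|)(1-\sqrt a)$. So it is convex. Take
$\mu_t=\nu_t=\delta_{\sgn X_{t_k}}$ on $(t_k,t_{k+1}]$, with $\sgn0=1$. By
induction on $k$ this is a strong feedback control. Under it $X$ is a Brownian
motion and the running cost is at most $2|X_t-X_{t_k}|$. Hence
$J\le2T\sqrt{T/n}$ and $V=V_w=0$.

Suppose that a control has zero cost. Then $m(\mu_t)^2=1$ a.e., so $X$ is an
$\F_t$-Brownian motion, and is therefore independent of $N_1$
\cite[Theorem II.6.3]{IW}. Also $m(\mu_t)=\sgn X_t$ a.e., so Tanaka's formula
gives
\[
B_t=\int_0^t\sgn X_r\,\dd X_r
=|X_t|-\lim_{\veps\downarrow0}\frac1{2\veps}\int_0^t\one_{|X_r|<\veps}\,\dd r.
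\]
Thus $B$ is a function of $|X|$, and $(-X,B,N_1)$ has the same law as
$(X,B,N_1)$. It follows that $\E[X_T\mid B,N_1]=0$. Since $\E X_T^2=T$, the
control is not strong. \qed

\begin{rem}
Example (a) locates an error in \cite{Shao}. For its minimizing sequence,
$\mu^{(n)}_t(\dd u)\,\dd t$ converges weakly to $\mu^{(0)}(\dd u)\,\dd t$,
where $\mu^{(0)}=\frac12(\delta_{-1}+\delta_1)$. Yet
$W_1(\mu_t^{(n)},\mu^{(0)})=1$ for all $n$ and $t>0$. So formula (2.17) and
Lemma 2.4 of \cite{Shao} both fail.
\end{rem}

\subsection{Proof of Theorem \ref{t-main}}

The case $s=T$ is trivial, so after a shift of time we take $s=0$. We fix the
initial state and set $Z_{0-}=Z_0$. Adding constants, we assume $f,g\ge0$. We
also assume $V_w<\infty$, since otherwise any constant control is optimal. From
here on we use only (H5) and the following consequence of the other hypotheses.
\begin{itemize}
\item[(H0)] $A$ is a compact metric space. The functions $b,\sigma,q$ are
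continuous, the rates satisfy (H2), and $|b|+\|\sigma\|\le C(1+|x|)$. The costs
$f,g$ are lower semicontinuous with values in $[0,\infty]$.
\end{itemize}

We need two standard tools. The first is the martingale form of \eqref{sde}.
For $\varphi\in C_c^2(E)$ let
\[
\G^\alpha\varphi(z)=b(z,\alpha)\cdot\nabla\varphi(z)
+\tfrac12\operatorname{tr}\big(a(z,\alpha)\nabla^2\varphi(z)\big)
+\sum_j\lambda^j(z,\alpha)\big(\varphi(x,j)-\varphi(z)\big).
\]
This is bounded and continuous in $(z,\alpha)$, and linear in $c(z,\alpha)$. By
It\^o's formula, every weak control satisfies
\begin{equation}\label{mp}
M_t^\varphi:=\varphi(Z_t)-\varphi(Z_0)-\int_0^t\G^{\alpha_r}\varphi(Z_r)\,\dd r
\quad\text{is a martingale for all }\varphi\in C_c^2(E).
\end{equation}
Conversely, a pair $(Z,\alpha)$ that satisfies \eqref{mp}, with $\alpha$
predictable, is a weak control on an extension of its probability space (Lemma
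\ref{l-rep}).

The second tool is the Arsenin--Kunugui theorem \cite[Theorem 18.18]{Ke}:
\emph{if a Borel subset of a product of two Polish spaces has $\sigma$-compact
sections over the first factor, then its projection to that factor is Borel,
and it contains the graph of a Borel map defined on the projection.}

For $\kappa\in\pb(A)$ put
\[
\bar c(z,\kappa)=\int_Ac(z,\alpha)\,\kappa(\dd\alpha),\qquad
\bar f(t,z,\kappa)=\int_Af(t,z,\alpha)\,\kappa(\dd\alpha).
\]
Then $\bar c$ is continuous and $\bar f$ is lower semicontinuous. In finite
dimensions, a convex set contains the mean of any integrable random vector that
takes its values in the set. Hence
\begin{equation}\label{mean}
\big(\bar c(z,\kappa),\bar f(t,z,\kappa)\big)\in\conv K(t,z)
\quad\text{whenever }\bar f(t,z,\kappa)<\infty.
\end{equation}
Let $D$ be the set of $(t,z,\kappa)$ for which this point lies in $K(t,z)$
itself. Equivalently, some $\alpha\in A$ satisfies
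\begin{equation}\label{sel}
c(z,\alpha)=\bar c(z,\kappa),\qquad f(t,z,\alpha)\le\bar f(t,z,\kappa)<\infty.
\end{equation}
These conditions are Borel, and for fixed $(t,z,\kappa)$ they define a compact
subset of $A$. So $D$ is Borel, and there is a Borel map
$F:[0,T]\times E\times\pb(A)\to A$ such that $\alpha=F(t,z,\kappa)$ satisfies
\eqref{sel} on $D$.

Theorem \ref{t-main} follows by applying the next proposition to a minimizing
sequence.

\begin{prop}\label{p-limit}
Assume (H0) and (H5). Let $\alpha^n$ be weak controls with states $Z^n$ and a
common initial state, and suppose that $J(\alpha^n)\to\ell<\infty$. Then there
is a weak feedback control $\alpha^*$ with $J(\alpha^*)\le\ell$ whose state is
the limit in law of a subsequence of $(Z^n)$.
\end{prop}

\begin{proof}
\textbf{Step 1.} \emph{Sample the control at one time.}
Linear growth and the Burkholder and Gronwall inequalities give
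$\E|X_t^n-X_r^n|^4\le C|t-r|^2$ uniformly in $n$. So $(X^n)$ is tight. The
$\cS$-valued paths whose jump times are at distance at least $\delta$ from each
other and from $0$ and $T$ form a compact set. The jump times of $\La^n$ are
among those of a Poisson process of rate $H$. So $\La^n$ lies in this set with
probability tending to $1$ as $\delta\downarrow0$, uniformly in $n$. Thus
$(Z^n)$ is tight.

Let $\tau$ be uniform on $[0,T]$ and independent of $(Z^n,\alpha^n)$. Since $A$
is compact, along a subsequence
\[
(\tau,Z^n,\alpha^n_\tau)\longrightarrow(\tau,Z,\xi)
\quad\text{in law on }[0,T]\times\Y\times A.
\]
In the limit, $\tau$ is still uniform and independent of $Z$. Let $P$ be the
law of $Z$. For a relatively open interval $I\subset[0,T]$, the paths with a
jump in $I$ form an open set, which therefore has $P$-measure at most $H|I|$.
Hence $Z$ is almost surely continuous at each fixed time, and at $\tau$.

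\textbf{Step 2.} \emph{Pass to the limit.}
Fix $\varphi\in C_c^2(E)$ and $r<t$. Let $h$ be a bounded continuous function
of the values of the path at finitely many times in $[0,r]$. By \eqref{mp}, the
identity
\begin{equation}\label{lim1}
\E\Big[h(Z)\Big(\varphi(Z_t)-\varphi(Z_r)
-T\,\one_{r<\tau\le t}\,\G^{\xi}\varphi(Z_\tau)\Big)\Big]=0
\end{equation}
holds with $(Z^n,\alpha_\tau^n)$ in place of $(Z,\xi)$. The map
$(u,\omega)\mapsto\omega_u$ is continuous wherever $\omega$ is continuous at
$u$. So the integrand is a bounded function that is almost surely continuous at
$(\tau,Z,\xi)$, and \eqref{lim1} holds in the limit. For the same reason,
$(\tau,Z_\tau^n,\alpha_\tau^n,X_T^n)$ converges in law to
$(\tau,Z_\tau,\xi,X_T)$. Since $f$ and $g$ are nonnegative and lower
semicontinuous,
\begin{equation}\label{lim2}
\E\big[Tf(\tau,Z_\tau,\xi)+g(X_T)\big]\le\ell.
\end{equation}

\textbf{Step 3.} \emph{Condition on the past.}
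Regard $(\tau,Z)$ as a random element of $[0,T]\times\Y$ equipped with the
\emph{predictable} $\sigma$-field of the coordinate filtration. Let
$\kappa_u(\omega)\in\pb(A)$ be a regular conditional law of $\xi$ given this
element; it exists because $A$ is Polish. By definition, $\kappa$ is
predictable and
\begin{equation}\label{dis}
T\,\E\,\psi(\tau,Z,\xi)
=\E_P\int_0^T\!\!\int_A\psi(u,Z,\alpha)\,\kappa_u(\dd\alpha)\,\dd u
\end{equation}
for every bounded or nonnegative $\psi$ that is measurable for the product of
the predictable $\sigma$-field and the Borel $\sigma$-field of $A$.

Recall that $Z_\tau=Z_{\tau-}$ almost surely. With $\psi=f(u,Z_{u-},\alpha)$,
\eqref{lim2} becomes
\[
\E_P\Big[\int_0^T\bar f(u,Z_{u-},\kappa_u)\,\dd u+g(X_T)\Big]\le\ell.
\]
In particular $\bar f(u,Z_{u-},\kappa_u)$ is finite $\dd u\otimes P$-a.e. By
\eqref{mean} and (H5), $(u,Z_{u-},\kappa_u)\in D$ a.e. Define the predictable
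process
\[
\alpha_u^*=F(u,Z_{u-},\kappa_u).
\]
By \eqref{sel}, its cost is at most $\ell$, and
$\G^{\alpha_u^*}\varphi(Z_{u-})=\int\G^\alpha\varphi(Z_{u-})\,\kappa_u(\dd\alpha)$
a.e. Now take $\psi=h(Z)\one_{(r,t]}(u)\,\G^\alpha\varphi(Z_{u-})$ in
\eqref{dis}. Then \eqref{lim1} becomes
\[
\E_P\Big[h(Z)\Big(\varphi(Z_t)-\varphi(Z_r)
-\int_r^t\G^{\alpha_u^*}\varphi(Z_u)\,\dd u\Big)\Big]=0.
\]
By the monotone class theorem, $(Z,\alpha^*)$ satisfies \eqref{mp} for the
coordinate filtration. By right continuity it does so for the usual
augmentation. Lemma \ref{l-rep} makes it a weak feedback control.
\end{proof}

\section{Weakening the convexity condition}

A change of measure can alter the jump rates, and can shift the drift within
the range of $a$. We show that convexity is not needed in these directions.
Consider the following hypothesis.
\begin{itemize}
\item[(H6)] For every $(t,z)$, each point $(b,a,\lambda,r)\in\conv K(t,z)$ is a
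finite convex combination of points $(b_k,a,\lambda_k,r_k)\in K(t,z)$ that have
the same $a$ and satisfy $b_k-b\in\ran a$.
\end{itemize}
Clearly (H5) implies (H6). Hypothesis (H6) also holds in the following two
cases, whatever the rates.
\begin{itemize}
\item[(i)] $\sigma$ does not depend on $\mu$, and
$b(z,\mu)-b(z,\tilde\mu)\in\ran\sigma(z)$ for all $z,\mu,\tilde\mu$. Then every
convex combination has the required form.
\item[(ii)] $f=f_1(t,z,\mu)+f_2(t,z,\nu)$, and the sets
$\{(b(z,\mu),a(z,\mu),r):\mu\in\pb(U),\ r\ge f_1(t,z,\mu)\}$ are convex. Then,
in a combination of actions $(\mu_k,\nu_k)$, all the $\mu_k$ can be replaced by
a single $\mu$ without changing the mean of $c$ or increasing that of $f$.
\end{itemize}

\begin{thm}\label{t-partial}
Assume (H1)--(H4) and (H6), and let $f,g$ be lower semicontinuous and bounded
from below. Then for every $(s,x,i)$ there is a weak feedback control
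$\alpha^*$ with $J(\alpha^*)=V_w(s,x,i)$.
\end{thm}

\begin{proof}
As before, assume $s=0$, $f,g\ge0$ and $V_w<\infty$. The construction of $D$
and $F$ did not use (H5).

\textbf{Step 1.} \emph{Choose an extreme optimal law.}
Write $\bar c=(\bar b,\bar a,\bar\lambda)$. Consider the relaxed problem with
action space $\pb(A)$, coefficients $\bar b$, $\bar a^{1/2}$, $\bar\lambda$,
and costs $\bar f$, $g$. Its generator is
$\G^\kappa=\int\G^\alpha\kappa(\dd\alpha)$. It satisfies (H0), and it satisfies
(H5) because $\bar c$ and $\bar f$ are affine in $\kappa$. Taking
$\kappa_t=\delta_{\alpha_t}$ in Lemma \ref{l-rep} shows that its weak value
$\bar V$ is at most $V_w$.

Let $\mathcal R\subset\pb(\Y)$ be the set of state laws of its optimal weak
controls. By Proposition \ref{p-limit}, $\mathcal R$ is nonempty and compact.
Applied to a constant sequence, the proposition also shows that each element of
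$\mathcal R$ is the state law of an optimal feedback control. Take continuous
functions $h_k:\Y\to[-1,1]$, $k\ge1$, whose integrals separate probability
measures. Let $P$ maximize the continuous, strictly convex function
$Q\mapsto\sum_k2^{-k}(\E_Qh_k)^2$ on $\mathcal R$. Then
\begin{equation}\label{ext}
P^\pm\in\mathcal R\ \text{ and }\ P=\tfrac12(P^++P^-)
\quad\Longrightarrow\quad P^+=P^-.
\end{equation}

Work on $\Y$ with the $P$-augmented filtration, and let $(\kappa_t)$ be an
optimal feedback with state law $P$. It suffices to prove that
\begin{equation}\label{goal}
(t,Z_{t-},\kappa_t)\in D\qquad\dd t\otimes P\text{-a.e.}
\end{equation}
Indeed, by \eqref{sel} and Lemma \ref{l-rep}, $\alpha_t^*=F(t,Z_{t-},\kappa_t)$
is then a weak feedback control for the original problem, with cost at most
$\bar V\le V_w$.

\textbf{Step 2.} \emph{Split the action outside $D$.}
Let $D'=\{\bar f<\infty\}\setminus D$. Fix $(t,z,\kappa)\in D'$ and write
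$\bar c(z,\kappa)=(b,a,\lambda)$. We claim that there are $\kappa^\pm\in\pb(A)$
such that, for some $\theta\in\R^d$ and $\delta\in\R^N$,
\begin{equation}\label{split}
\begin{gathered}
\bar c(z,\kappa^\pm)=(b\pm a\theta,\ a,\ \lambda\pm\delta),\qquad
(a\theta,\delta)\ne0,\\
\bar f(t,z,\kappa^+)+\bar f(t,z,\kappa^-)\le2\bar f(t,z,\kappa).
\end{gathered}
\end{equation}
By \eqref{mean}, we can write
$(\bar c,\bar f)=\sum_kp_k\,(c(z,\alpha_k),r_k)$ as in (H6), with $p_k>0$ and
$r_k\ge f(t,z,\alpha_k)$. Some $r_k$ is at most $\bar f$. Since
$(t,z,\kappa)\notin D$, it follows that $c(z,\alpha_k)\ne\bar c$ for that $k$,
say $k=1$. Put $\kappa^0=\sum_kp_k\delta_{\alpha_k}$. Then
$\kappa^\pm=\kappa^0\pm p_1(\delta_{\alpha_1}-\kappa^0)$ are probability
measures satisfying \eqref{split}.

Let $a^\dagger$ denote the Moore--Penrose inverse. Since $v\in\ran a$ is
equivalent to $aa^\dagger v=v$, condition \eqref{split} is Borel in
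$(t,z,\kappa,\kappa^+,\kappa^-)$. For fixed $(t,z,\kappa)$ it defines a
difference of two compact sets, which is $\sigma$-compact. So $\kappa^\pm$ can
be chosen Borel on $D'$. Off $D'$, put $\kappa^\pm=\kappa$. In both cases set
\[
\theta=a^\dagger\big(\bar b(z,\kappa^+)-b\big),\qquad
\delta=\bar\lambda(z,\kappa^+)-\lambda,\qquad
\eta^j=\delta^j/\lambda^j\quad(0/0:=0).
\]
Since $\lambda^j\pm\delta^j\ge0$, we have $|\eta^j|\le1$ and
$\lambda^j\eta^j=\delta^j$. Evaluating at $(t,Z_{t-},\kappa_t)$ gives
predictable processes $a_t,\lambda_t,\kappa_t^\pm,\theta_t,\delta_t,\eta_t$.

\textbf{Step 3.} \emph{Split the law.}
Let $X^c$ and $\widetilde C^j$ be as in Lemma \ref{l-rep}, applied to
$(Z,\kappa)$. Put $\veps_t=\frac14(1+\theta_t'a_t\theta_t)^{-1}$ and
\[
Y_t=\int_0^t\veps_r\theta_r\cdot\dd X_r^c
+\sum_j\int_0^t\veps_r\eta_r^j\,\dd\widetilde C_r^j.
\]
This is a square-integrable martingale with jumps of size at most $1/4$, and
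\begin{equation}\label{var}
\E_PY_T^2=\E_P\int_0^T\veps_t^2
\Big(\theta_t'a_t\theta_t+\sum_j\lambda_t^j(\eta_t^j)^2\Big)\dd t.
\end{equation}
Let $\rho=\inf\{t:|Y_t|\ge1/4\}\wedge T$ and $e_t=\veps_t\one_{t\le\rho}$. The
martingales $L_t^\pm=1\pm Y_{t\wedge\rho}$ take values in $[1/2,3/2]$. Define
\[
P^\pm=L_T^\pm\,P,\qquad
\hat\kappa_t^\pm=\Big(1-\frac{e_t}{L_{t-}^\pm}\Big)\kappa_t
+\frac{e_t}{L_{t-}^\pm}\,\kappa_t^\pm\ \in\pb(A).
\]
By It\^o's formula, the martingale \eqref{mp} of $(Z,\kappa)$ is
\[
M^\varphi_t=\int_0^t\nabla\varphi(Z_{r-})\cdot\dd X_r^c
+\sum_j\int_0^t\big(\varphi(X_r,j)-\varphi(Z_{r-})\big)\,\dd\widetilde C_r^j.
\]
Hence, by \eqref{split},
\[
\dd\langle M^\varphi,L^\pm\rangle_t
=e_t\,(\G^{\kappa_t^\pm}-\G^{\kappa_t})\varphi(Z_{t-})\,\dd t.
\]
For a bounded martingale $M^\varphi$, Girsanov's theorem
\cite[Theorem III.3.11]{JS} states that
$M^\varphi-\int(L_-^\pm)^{-1}\dd\langle M^\varphi,L^\pm\rangle$ is a
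$P^\pm$-local martingale. Here it is bounded, and it is exactly the process
\eqref{mp} for $\hat\kappa^\pm$. By Lemma \ref{l-rep}, $\hat\kappa^\pm$ are weak
controls for the relaxed problem, with state laws $P^\pm$. Suppressing the
arguments $(t,Z_{t-})$, their costs are
\[
J^\pm=\E_P\Big[\int_0^T\Big((L_{t-}^\pm-e_t)\bar f(\kappa_t)
+e_t\bar f(\kappa_t^\pm)\Big)\dd t+L_T^\pm\,g(X_T)\Big].
\]
Since $L^++L^-=2$, \eqref{split} gives $J^++J^-\le2\bar V$. So both controls
are optimal, and $P^\pm\in\mathcal R$.

Now \eqref{ext} gives $Y_\rho=0$ almost surely. As $|Y_\rho|\ge1/4$ on
$\{\rho<T\}$, we get $\rho=T$ and $Y_T=0$. By \eqref{var}, $a_t\theta_t=0$ and
$\delta_t=0$ a.e., so $(t,Z_{t-},\kappa_t)\notin D'$ a.e. Finally,
$\bar f(t,Z_{t-},\kappa_t)<\infty$ a.e.\ because $\bar V<\infty$. This proves
\eqref{goal}.
\end{proof}

\begin{cor}\label{c-rates}
Assume (H1)--(H4), and let $f,g$ be lower semicontinuous and bounded from
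below. If $b$ and $\sigma$ do not depend on $\mu$, then $V(s,x,i)$ is attained
in $\Pi_{s,x,i}$ for every $(s,x,i)$.
\end{cor}

\begin{proof}
Hypothesis (H6) holds by (i). Let $\alpha_t^*(\cdot)$ be the feedback given by
Theorem \ref{t-partial}. Being predictable, it depends for $t>s$ only on the
path strictly before $t$. Given any $(B,N_1)$, solve \eqref{sde} with this
feedback from one atom of $N_1$ to the next. Between atoms, $\La$ is constant
and $X$ solves an uncontrolled Lipschitz equation. At an atom, the new value of
$\La$ is determined by the mark and by the path already constructed. This gives
a pathwise unique strong solution, whose law does not depend on the probability
space. So the feedback belongs to $\Pi_{s,x,i}$, and its cost is $V_w\le V$.
\end{proof}

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{thm}{0}

The following representation is classical; compare \cite[Section II.7]{IW}.

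\begin{lem}\label{l-rep}
Assume (H0). On a filtered probability space satisfying the usual conditions,
let $Z$ be adapted with paths in $\Y$ and deterministic initial state. Let
$\alpha$ be predictable, and suppose that \eqref{mp} holds. Write
$b_t,\sigma_t,a_t,\lambda_t$ for the coefficients at $(Z_{t-},\alpha_t)$, and
let $C_t^j$ count the jumps of $\La$ into $j$ up to time $t$. Then:
\begin{itemize}
\item[(1)] $X^c=X-X_0-\int b_t\,\dd t$ is a continuous local martingale with
bracket $\int a_t\,\dd t$, and each
$\widetilde C^j=C^j-\int\lambda_t^j\,\dd t$ is a martingale.
\item[(2)] On an extension of the space there are $B$ and $N_1$ that make
$(Z,\alpha)$ a weak control.
\end{itemize}
\end{lem}

\begin{proof}
(1) Stop $X$ when it leaves a ball, and apply \eqref{mp} to functions that
agree on that ball with $x_k$, $x_kx_l$ and $\one_{i=j}$. The first two choices
and integration by parts give the assertion on $X^c$. The third shows that
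$\one_{\La_t=j}-\int_0^tq_{\La_rj}(X_r,\alpha_r)\,\dd r$ is a local martingale.
Integrating $\one_{\La_{t-}\ne j}$ against it gives $\widetilde C^j$, which is
a martingale because $\lambda^j$ is bounded.

(2) Take the product with a space carrying a Brownian motion $W$, a Poisson
measure $N'$ on $[0,T]\times[0,H]$ of intensity $\dd t\,\dd w$, and uniform
variables $\zeta_1,\zeta_2,\dots$ on $[0,1)$, all independent. Enlarge the
filtration by those of $W$ and $N'$, and reveal $\zeta_k$ at the $k$th jump
time $T_k$ of $\La$. By independence, (1) remains true, and $W$ and $N'$ are
Brownian and Poisson for the new filtration. Put
\[
B_t=\int_0^t\sigma_r^\dagger\,\dd X_r^c
+\int_0^t(I-\sigma_r^\dagger\sigma_r)\,\dd W_r.
\]
Its bracket is $tI$, so it is a Brownian motion. Moreover
$X^c-\int\sigma\,\dd B=\int(I-\sigma\sigma^\dagger)\,\dd X^c$ has zero bracket.
This gives the first equation of \eqref{sde}.

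Let $\Gamma_t^j=\Gamma_{\La_{t-}j}(X_t,\alpha_t)$, an interval of length
$\lambda_t^j$, and let $\Gamma_t=\bigcup_j\Gamma_t^j$. By (1), almost surely
$\lambda_t^j>0$ at every jump into $j$. Let $N_1$ consist of the atoms $(t,w)$
of $N'$ with $w\notin\Gamma_t$, together with one atom $(T_k,w_k)$ for each
jump of $\La$, where
\[
w_k=\inf\Gamma_{T_k}^j+\zeta_k\lambda_{T_k}^j\qquad\text{if }\La_{T_k}=j.
\]
The second equation of \eqref{sde} holds by construction, and almost surely no
two atoms occur at the same time.

Let $\psi\ge0$ be predictable. The variable $\zeta_k$ is independent of the
original space and of $W,N',\zeta_1,\dots,\zeta_{k-1}$, which together
determine $\psi(T_k,\cdot)$. Therefore
\[
\E\sum_k\psi(T_k,w_k)
=\sum_j\E\int_0^T\frac1{\lambda_t^j}\int_{\Gamma_t^j}\psi(t,w)\,\dd w\,\dd C_t^j
=\E\int_0^T\!\!\int_{\Gamma_t}\psi(t,w)\,\dd w\,\dd t.
\]
The retained atoms of $N'$ contribute the same integral over
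$[0,H]\setminus\Gamma_t$. So $N_1$ has compensator $\dd t\,\dd w$. A point
process with this compensator is a Poisson measure for the filtration, and it
is independent of any Brownian motion for the same filtration
\cite[Theorems II.6.2 and II.6.3]{IW}.
\end{proof}

\end{document}
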